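# A Short Proof of the Asymptotic Rate of the Projective Rescaling Algorithm at a Nondegenerate Optimum

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper gives a short proof of the main result of Shub (1987) on Karmarkar's (1984) algorithm with a fixed step parameter $\gamma$. Take a problem in Karmarkar standard form, with $n$ variables and $m$ equations, whose only optimum is a nondegenerate vertex. The result (Theorem 2) says that orbits starting near this vertex, in a cone about the central direction, become tangent to that direction and converge at the rate $1-\alpha\gamma$. We prove it with

$$\alpha=\frac{1}{\sqrt{m(n-m)/n}+\gamma(n-m)/n},$$

the number which Shub gave as an upper bound for $\alpha$, under the condition $\alpha\gamma<2/3$ (or $\alpha\gamma<1$ if $n-m=1$). The original argument uses $\alpha\gamma<1/2$ and is put forward for $\gamma\le\sqrt2/2$. Both ranges are covered here, and an example shows that $2/3$ cannot be increased. We also prove the companion result on the vector field (Theorem 1). Finally, for $\gamma\le 3/4$ we show that the same rate holds from every interior point (Theorem 3), which answers Shub's Problem 1 in that range.

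The original proof compares second derivatives of vector fields by means of the boundary theory of Megiddo and Shub (1989), passes to polar coordinates, and ends with center manifold theory. We need none of these. Once the cost is replaced by the reduced cost, the projection in the algorithm changes the scaled cost only to second order. An algebraic identity then shows that one number, which measures both the distance to the vertex and the angle from the central direction, shrinks by a fixed factor at every step. No outside result is used beyond linear algebra and calculus.

Several ingredients have precedents. The coordinates $y_j=\tilde c_jx_j$ are those of Shub. Estimates like Lemma 1 are standard for affine rescaling and go back to Dikin (see Vanderbei and Lagarias, 1990). The proof of Theorem 1(ii) uses the reciprocal coordinates of Bayer and Lagarias (1989); Monteiro (1991) obtains a common limiting direction without nondegeneracy. The threshold $2/3$ is known for affine rescaling from Tsuchiya and Muramatsu (1995) and Hall and Vanderbei (1993). Muramatsu and Tsuchiya (1996) apply that theory to a long-step projective algorithm. The argument closest to ours is that of Bruin *et al.* (2014), who follow the ratio of the extreme coordinates for a model iteration $w_j\mapsto w_j(1-\theta w_j)$ with no error terms.

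The asymptotics of Karmarkar's iterates were also studied by Asic *et al.* (1990a,b) and Kovacevic-Vujcic (1991). We have not seen the full texts of these three papers, so we cannot compare proofs with them, and we claim no priority for the value of $\alpha$ or for Theorem 3.

## 1. THE VECTOR FIELD NEAR AN OPTIMAL VERTEX

Let $A$ be an $(m-1)\times n$ matrix with $1\le m<n$, let $e=(1,\dots,1)^{\mathrm T}$, and let $\tilde A=\binom{A}{e^{\mathrm T}}$. The problem is to minimize $f(x)=c^{\mathrm T}x$ on

$$S=\{x\in\mathbb R^n\mid Ax=0,\ e^{\mathrm T}x=1,\ x\ge0\},$$

and the minimum is assumed to be $0$. Write $\dot S$ for the set of points of $S$ with $x>0$. Let $D$ be the diagonal matrix with diagonal $x$, and let $P_M$ be the orthogonal projection onto $\ker M$. The projective rescaling vector field $\xi_P$ is defined by

$$\tau=P_{AD}Dc,\qquad \mu=x^{\mathrm T}\tau,\qquad \xi_P=D\tau-\mu x.$$

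It satisfies $\tilde A\xi_P=0$. If $x\in\dot S$ and $Ah=0$, then $D^{-1}h\in\ker AD$, so

$$(D^{-1}h)^{\mathrm T}\tau=c^{\mathrm T}h.\tag{1}$$

Throughout, $v$ is an optimal vertex which is *nondegenerate*: the set $B=\{i\mid v_i>0\}$ has $m$ elements, and the submatrix $\tilde A_B$ formed by these columns is invertible. Nothing is assumed about other vertices. The complement $N$ of $B$ has $k=n-m$ elements. The equations of $S$ give $x_B$ as an affine function of the nonbasic variables $x_N$, and every small $x_N>0$ comes from a point of $\dot S$.

The reduced cost vector is the unique vector $\tilde c=c-A^{\mathrm T}\pi-\pi_0e$ with $\tilde c_B=0$. Taking the inner product with $v$ gives $\pi_0=0$. Hence, with $y=D\tilde c$,

$$y_B=0,\qquad f=\sum_{j\in N}y_j,\qquad \tau=P_{AD}\,y.$$

If $v$ is the only optimum, then $\tilde c_j>0$ for all $j\in N$, so $f$ and $\|x_N\|$ are within constant factors of each other on $S$.

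**LEMMA 1.** *As $x\to v$ in $S$, we have $\tau=y+O(\|x_N\|^2)$ and $\mu=O(\|x_N\|^2)$.*

*Proof.* If $m=1$ then $\tau=y$. Otherwise

$$y-\tau=DA^{\mathrm T}(AD^2A^{\mathrm T})^{-1}\,ADy.$$

The inverse is bounded near $v$, because $A_B$ has rank $m-1$ and $v_B>0$. The vector $Dy$ vanishes on $B$ and has entries $\tilde c_jx_j^2$ on $N$, so it is $O(\|x_N\|^2)$. This gives the estimate for $\tau$, and then $\mu=e^{\mathrm T}Dy+O(\|x_N\|^2)=O(\|x_N\|^2)$. Q.E.D.

We orient the solution curves of $\xi_P$ so that they reach the optimum in forward time.

**THEOREM 1.** *Let $v$ be a nondegenerate optimal vertex.*

(i) *For $j\in N$, $(\xi_P)_j=\tilde c_jx_j^2+O(\|x_N\|^3)$ as $x\to v$.*

(ii) *If $v$ is the only optimum, every solution of $\dot x=-\xi_P(x)$ starting in $\dot S$ tends to $v$. In the nonbasic variables it is tangent there to the vector $(1/\tilde c_j)_{j\in N}$.*

*Proof.* Part (i) is Lemma 1 substituted in $(\xi_P)_j=x_j(\tau_j-\mu)$.

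For (ii), note that $|\dot x_i/x_i|=|\tau_i-\mu|\le2\|c\|$, so the solution exists and stays in $\dot S$ for all $t\ge0$. Put

$$\ell(t)=\exp\int_0^t\mu,\qquad \sigma(t)=\int_0^t\ell,\qquad z_i=\ell/x_i.$$

Then $\dot z=\ell D^{-1}\tau$, and (1) integrates to

$$h^{\mathrm T}z(t)=h^{\mathrm T}z(0)+\sigma(t)\,c^{\mathrm T}h\qquad\text{whenever }Ah=0.$$

We make three choices of $h$.

With $h=v$ we see that $z_B$ is bounded. So is $\ell$, since $\ell\le z_i$.

With $h=x(t)$ we get $n\ell\ge1+\sigma f$, because $z(0)\ge e$. Thus $\ell\ge1/n$, so $\sigma\to\infty$, $f\to0$ and $x\to v$.

Last, let $h\in\ker\tilde A$ have $h_j=1$ for one $j\in N$ and all other nonbasic coordinates zero. Then $z_j=\sigma\tilde c_j+O(1)$.

Therefore $\tilde c_jx_j\sim\ell/\sigma$ for every $j\in N$, so the direction of $x_N$ tends to that of $(1/\tilde c_j)$. By (i), so does the direction of $-\dot x_N$. Q.E.D.

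## 2. THE DISCRETE ALGORITHM NEAR THE OPTIMUM

From now on $v$ is the only optimum. Let $\eta$ be the orthogonal projection of $Dc$ onto $\ker AD\cap\ker e^{\mathrm T}$. For fixed $\gamma>0$, a step of the algorithm is

$$Y(x)=x-\frac{\gamma}{\|\eta\|-\gamma x^{\mathrm T}\eta}\,\xi_P(x).$$

We have $e\in\ker AD$, and $e^{\mathrm T}\tau=f$ by (1) with $h=x$. Therefore

$$\eta=\tau-(f/n)e.\tag{2}$$

The *central ray* is the ray in the nonbasic variables on which all the $y_j$, $j\in N$, are equal. On $\dot S$ we measure the deviation from it by

$$d(x)=\max_{i,j\in N}\frac{y_j}{y_i}-1.$$

Note that $|y_j/y_i-1|\le d$ and $|y_j/f-1/k|\le d$ for all $i,j\in N$.

**THEOREM 2.** *Let the nondegenerate vertex $v$ be the only optimum, and let*

$$\alpha=\frac1{\sqrt{mk/n}+\gamma k/n},\qquad k=n-m.$$

*Assume that $\alpha\gamma<2/3$, or that $k=1$ and $\alpha\gamma<1$. Then there are $\varepsilon,K_1,K_2>0$ for which the set*

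$$U=\{x\in\dot S\mid d(x)<\varepsilon,\ f(x)<\varepsilon^2\}$$

*has the following properties.*

(i) *$Y$ maps $U$ into itself. In the nonbasic variables, $U$ is the intersection of an open cone about the central ray with the neighborhood $\{f<\varepsilon^2\}$ of the origin.*

(ii) *For $x\in U$ and $i,j\in N$,*

$$\lim_{q\to\infty}\frac{\tilde c_j\,(Y^q(x))_j}{\tilde c_i\,(Y^q(x))_i}=1.$$

(iii) *For $x\in U$ and $q\ge0$,*

$$K_1\|x_N\|(1-\alpha\gamma)^q\le\|(Y^q(x))_N\|\le K_2\|x_N\|(1-\alpha\gamma)^q.$$

We first compute a single step. A prime denotes the value of a quantity at $Y(x)$. Put

$$\beta=\alpha\gamma,\qquad R=\|y-(f/n)e\|+\gamma f/n,\qquad a_j=\gamma y_j/R.$$

**LEMMA 2.** *For $x\in\dot S$ near $v$ and $i,j\in N$,*

$$y_j'=y_j\bigl(1-a_j+O(f)\bigr),\qquad a_j=\beta+O(d).\tag{3}$$

*Wherever $1-a_i$ is bounded below by a positive constant,*

$$\frac{y_j'}{y_i'}-1=\Bigl(\frac{y_j}{y_i}-1\Bigr)\Bigl(1-\frac{a_j}{1-a_i}\Bigr)+O\bigl(f(1+d)\bigr).\tag{4}$$

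*Proof.* By (2) and Lemma 1, $\eta=y-(f/n)e+O(f^2)$ and $x^{\mathrm T}\eta=-f/n+O(f^2)$. So the denominator in $Y$ is $R+O(f^2)$, and

$$\frac{y_j'}{y_j}=1-\frac{\gamma(\tau_j-\mu)}{R+O(f^2)}=1-\frac{\gamma y_j+O(f^2)}{R+O(f^2)}=1-a_j+O(f),$$

since $R\ge\gamma f/n$ and $y_j\le f$.

Next, $y_j/f=1/k+O(d)$ for $j\in N$, and $y_B=0$. Hence

$$R/f=\sqrt{1/k-1/n}+\gamma/n+O(d)=1/(k\alpha)+O(d).$$

As $R/f\ge\gamma/n$, this gives $a_j=\beta+O(d)$.

Finally let $r=y_j/y_i$, so that $r\le1+d$ and $a_j=ra_i$. By (3), $y_j'/y_i'=r(1-a_j)/(1-a_i)+O(rf)$. Now (4) follows from the identity

$$r(1-ra_i)-(1-a_i)=(r-1)(1-a_i-ra_i).$$

Q.E.D.

*Proof of Theorem 2.* Let $V=\max(d,\sqrt f)$, so that $U=\{V<\varepsilon\}$. When $V$ is small, (3) shows that the $y_j'$, $j\in N$, are positive and small, so $Y(x)\in\dot S$. Summing (3) over $j$, and maximizing (4) over $i$ and $j$, we get

$$f'=f\bigl(1-\beta+O(V)\bigr),\qquad d'\le\frac{|1-2\beta|}{1-\beta}\,d+O(V^2).\tag{5}$$

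The numbers $\sqrt{1-\beta}$ and $|1-2\beta|/(1-\beta)$ are both less than $1$ when $0<\beta<2/3$. If $k=1$ then $d\equiv0$, and only the first number matters. So there is $\lambda<1$ such that, for small $\varepsilon$,

$$V'\le\lambda V\qquad\text{on }U.$$

Thus $Y(U)\subset U$. The rest of (i) holds because $d$ is continuous, is homogeneous of degree $0$ in $x_N$, and vanishes on the central ray.

Let a subscript $q$ denote the value at $Y^q(x)$. Then $d_q\le V_q\le\varepsilon\lambda^q$, which proves (ii). By (5),

$$\frac{f_q}{(1-\beta)^qf_0}=\prod_{p<q}\bigl(1+O(\varepsilon\lambda^p)\bigr),$$

and for small $\varepsilon$ this product lies between $1/2$ and $2$. Since $f$ is comparable to $\|x_N\|$, (iii) follows. Q.E.D.

*Remark 1.* The hypothesis on $\alpha\gamma$ holds whenever $\gamma\le0.85$. Indeed, $\beta<2/3$ is equivalent to $\gamma(k+3m)<2\sqrt{mkn}$. For $k\ge2$, the Cauchy–Schwarz inequality gives $(k+3m)^2\le n(k+9m)\le\frac{11}2mkn$, so $\gamma^2<8/11$ is enough. For $k=1$, the condition $\beta<1$ reads $\gamma\sqrt{m/n}<1$.

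*Remark 2.* Shub's statement displays no bound on $\gamma$, but one is needed, and $2/3$ is best possible. The following example is in the spirit of Hall and Vanderbei (1993). Take $n=3$, $m=1$, $c=(0,1,1)^{\mathrm T}$ and $\gamma\le1$. Here $\tau=y$, and $y_j'=y_j(1-a_j)R/(R-\gamma\mu)$ exactly. So $r=y_3/y_2$ evolves by the real analytic map

$$g(r)=r\,\frac{1-a_3}{1-a_2}$$

of $(0,\infty)$ to itself, with $g(1)=1$ and $g'(1)=(1-2\beta)/(1-\beta)$. As $\gamma$ increases to $1$, $\beta$ increases to $(\sqrt{2/3}+2/3)^{-1}>2/3$. Once $\beta>2/3$ the fixed point $1$ is repelling, so an orbit of $g$ can converge to it only by landing on it. Only countably many $r$ do so, and (ii) fails in every open cone.

*Remark 3.* The proof in Shub (1987) arrives at a value of $\alpha$ which depends on $A$. This comes from computing $\|\eta\|$ as though $\eta$ lay in $\ker A$, whereas it lies in $\ker AD$. The theorem there asserts only an inequality for $\alpha$ and is not affected.

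## 3. ARBITRARY STARTING POINTS

Formula (4) also gives a contraction far from the central ray.

**THEOREM 3.** *Let the nondegenerate vertex $v$ be the only optimum, and let $0<\gamma\le3/4$. Then the orbit of every $x\in\dot S$ enters $U$. Consequently (ii) and (iii) of Theorem 2 hold for every $x\in\dot S$, with $K_1$ and $K_2$ depending on $x$.*

*Proof.* Theorem 2 applies by Remark 1. We must show that $f_q\to0$ and $d_q\to0$.

For the first limit we recall Karmarkar's potential argument. By (1) with $h=v$, some $\tau_i$ is nonpositive, so $\|\eta\|\ge f/n$ by (2). Put $u=\eta/\|\eta\|$. Since $\xi_P=D\eta-(x^{\mathrm T}\eta)x$, we have

$$Y(x)=\frac{D(e-\gamma u)}{1-\gamma x^{\mathrm T}u}\in\dot S.$$

Let $\Phi=\sum_{i=1}^n\log(f/x_i)$. Using $c^{\mathrm T}Du=\|\eta\|$, $e^{\mathrm T}u=0$ and $\|u\|=1$, we find

$$\Phi'-\Phi=n\log\Bigl(1-\frac{\gamma\|\eta\|}f\Bigr)-\sum_{i=1}^n\log(1-\gamma u_i)\le-\gamma+\sum_{p\ge2}\frac{\gamma^p}p=-2\gamma-\log(1-\gamma).$$

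The right side is convex in $\gamma$, vanishes at $0$, and is negative at $3/4$. So it is a negative constant, and $n\log f_q\le\Phi_q\to-\infty$.

For the second limit we may assume $k\ge2$. Let $\rho=\|y-(f/n)e\|$, and let $i\ne j$ be in $N$. The vector $y-(f/n)e$ has coordinates $y_i-f/n$ and $y_j-f/n$, and a basic coordinate $-f/n$. Hence $f/n\le\rho$, and Cauchy–Schwarz with the weights $2,1,-1$ gives

$$2y_i+y_j-2f/n\le\sqrt6\,\rho.$$

Since $R=\rho+\gamma f/n\le2\rho$, it follows that

$$2a_i+a_j\le2-(2-\sqrt6\,\gamma)\frac\rho R\le2-\kappa,\qquad\text{where }\kappa=1-\frac{\sqrt6}2\gamma>0.$$

Thus $1-a_i\ge\kappa/2$ for every $i\in N$, so (4) applies, and $a_j/(1-a_i)\le2-\kappa$ for $i\neq j$.

Now let $f$ be so small that (3) gives $\kappa y_j/4\le y_j'\le2y_j$ for all $j\in N$. Choose $i\ne j$ in $N$ with $y_j'$ largest and $y_i'$ smallest. Then $2y_j\ge f'/k\ge\kappa f/(4k)$. Also $R\le2f$, because $\rho\le\|y\|\le f$. So $a_j\ge\kappa_1$, where $\kappa_1=\gamma\kappa/(16k)<\kappa$. For this pair the second factor in (4) has absolute value at most $1-\kappa_1$, whence

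$$d'\le(1-\kappa_1)d+Cf(1+d)$$

with a constant $C$. For large $q$ this gives $d_{q+1}\le(1-\kappa_1/2)d_q+Cf_q$. Since $f_q\to0$, we conclude that $d_q\to0$. Q.E.D.

## 4. PROBLEMS

*Problem 1.* Does the conclusion of Theorem 3 hold for all $\gamma<1$ which satisfy the hypothesis of Theorem 2?

*Problem 2.* Suppose that $k\ge2$ and $\alpha\gamma=2/3$, so that the coefficient of $d$ in (5) equals $1$. Which parts of Theorem 2 remain true?

## REFERENCES

ASIC, M. D., KOVACEVIC-VUJCIC, V. V., AND RADOSAVLJEVIC-NIKOLIC, M. D. (1990a), Asymptotic behaviour of Karmarkar's method for linear programming, *Math. Programming* **46**, 173–190.

ASIC, M. D., KOVACEVIC-VUJCIC, V. V., AND RADOSAVLJEVIC-NIKOLIC, M. D. (1990b), A note on limiting behaviour of the projective and the affine rescaling algorithms, *in* "Mathematical Developments Arising from Linear Programming" (J. C. Lagarias and M. J. Todd, Eds.), Contemp. Math. 114, Amer. Math. Soc., Providence, RI.

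BAYER, D. A., AND LAGARIAS, J. C. (1989), The nonlinear geometry of linear programming, I and II, *Trans. Amer. Math. Soc.* **314**, 499–581.

BRUIN, H., FOKKINK, R., GU, G., AND ROOS, C. (2014), On the chaotic behavior of the primal–dual affine–scaling algorithm for linear optimization, *Chaos* **24**; arXiv:1409.6108.

HALL, L. A., AND VANDERBEI, R. J. (1993), Two-thirds is sharp for affine scaling, *Oper. Res. Lett.* **13**, 197–201.

KARMARKAR, N. (1984), A new polynomial-time algorithm for linear programming, *Combinatorica* **4**, 373–395.

KOVACEVIC-VUJCIC, V. V. (1991), Improving the rate of convergence of interior point methods for linear programming, *Math. Programming* **52**, 467–479.

MEGIDDO, N., AND SHUB, M. (1989), Boundary behavior of interior point algorithms in linear programming, *Math. Oper. Res.* **14**, 97–146.

MONTEIRO, R. D. C. (1991), Convergence and boundary behavior of the projective scaling trajectories for linear programming, *Math. Oper. Res.* **16**, 842–858.

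MURAMATSU, M., AND TSUCHIYA, T. (1996), Convergence analysis of the projective scaling algorithm based on a long-step homogeneous affine scaling algorithm, *Math. Programming* **72**, 291–305.

SHUB, M. (1987), On the asymptotic behavior of the projective rescaling algorithm for linear programming, *J. Complexity* **3**, 258–269.

TSUCHIYA, T., AND MURAMATSU, M. (1995), Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, *SIAM J. Optim.* **5**, 525–551.

VANDERBEI, R. J., AND LAGARIAS, J. C. (1990), I. I. Dikin's convergence result for the affine-scaling algorithm, *in* "Mathematical Developments Arising from Linear Programming" (J. C. Lagarias and M. J. Todd, Eds.), Contemp. Math. 114, Amer. Math. Soc., Providence, RI.
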